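\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\title{The Exact Rate of Binary Embeddings\\ for Preserving Euclidean Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the quantization error of a data-independent binary embedding can decay with the number of bits. Suppose that points in the unit ball of $\R^n$, with $n$ large, are encoded by $m$ bits each, and that each distance $d$ must be recovered up to an error $\theta+\epsilon d$ with probability $1-\delta$. For every fixed $\epsilon\in(0,1)$, the best possible error is $\theta=2^{-(1+o(1))m/p}$ as $\delta,\theta\to0$, where $p$ is the number of Gaussian projections needed for relative error $\epsilon$ and failure probability $\delta$. Thus no nonlinear encoder improves on the exponent of a quantized Johnson-Lindenstrauss transform, even when the data is well-spread and the decoder knows one of the two points exactly. We also find the exact rates for Hamming distance and for $\ell_q$ distances with $1\le q<2$, and the asymptotically exact space complexity of second moment estimation in turnstile streams. All the lower bounds follow from one theorem on Markov chains: if elapsed time is to be estimated from the current state and a short description of the initial state, then no symmetric chain does better per bit than Brownian motion.
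\end{abstract}

\section{Introduction}\label{intro}
High-dimensional data is often stored as short binary codes from which distances can be estimated. The standard way to obtain such codes has two steps. A Johnson-Lindenstrauss (JL) transform \citep{JL} reduces the dimension to $p=O(\epsilon^{-2}\log(1/\delta))$, and a quantizer then rounds the image. The first step causes a relative error $\epsilon$ and the second an additive error $\theta$. The result is a random encoder $f:B_2^n\to\{\pm1\}^m$ on the Euclidean unit ball and a decoder $D$, drawn independently of the data, such that
\begin{equation}\label{goal}
\Pp\Bigl(\bigl|D(f(x),f(y))-\|x-y\|_2\bigr|\le\theta+\epsilon\|x-y\|_2\Bigr)\ge1-\delta
\quad\text{for all }x,y\in B_2^n .
\end{equation}
To handle all pairs in a finite set $\mathcal T$, one replaces $\delta$ by $\delta/|\mathcal T|^2$. Nothing in \eqref{goal} forces the encoder to have this two-step form, and we ask what can be achieved without it.

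\subsection{Related Work}
\citet{HS} and \citet{ZS} construct fast embeddings with errors of this type by applying noise-shaping quantizers to structured or sparse projections. After compression to $m$ bits, the $r$-th order Sigma-Delta scheme of \citet{ZS} has quantization error $\theta\lesssim2^{-\frac mp\frac{r-1/2}{r}}$. In their Appendix~E they compare this with $\theta\approx2^{-m/p}$, the error of an ideal quantizer in $\R^p$, and conclude that their method is close to optimal. This benchmark comes from a volume argument, which applies to codes that reconstruct the projected point. A binary embedding does not have to reconstruct anything. It could use nonlinear features, or unrelated hash functions at different scales. Indeed, when the whole data set is compressed jointly, \citet{IW} show that projecting and rounding is far from optimal.

For data-independent codes, lower bounds for additive error appear in \citet{YCP} and \citet{DS}; see also \citet{AK}. For relative error over a range of scales, the closest results are the reductions from augmented indexing of \citet{KNW}, \citet{JW} and \citet{MWY}. For small fixed $\epsilon$, the latter two give a lower bound of order $\epsilon^{-2}\log(1/\delta)\log(1/\theta)$. In terms of the error this says $\theta\ge2^{-O(m/p)}$, which leaves open whether the benchmark can be replaced by a large power of itself.

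Sharp asymptotics are known for other questions. \citet{KMN} and \citet{BGK} determine the optimal dimension of \emph{linear} JL maps as $\epsilon,\delta\to0$. \citet{HLPS} find the minimax mean squared error for estimating a correlation from $m$ bits, and \citet{OP} find the optimal tradeoff for quantized products of Gaussian matrices. The last two results concern a single scale of distances.

\subsection{Methods and Contributions}
Let $\psi(x)=x-1-\log x$. For $\rho>1$ and $\epsilon\in(0,1)$, define
\begin{equation}\label{Gamma}
x_\rho=\frac{\log\rho}{\rho-1},\qquad \Gamma(\rho)=\psi(x_\rho),\qquad
c=\frac{1+\epsilon}{1-\epsilon},\qquad p(\epsilon,\delta)=\frac{2\log(1/\delta)}{\Gamma(c^2)}.
\end{equation}
The number $\Gamma(\rho)/2$ is the Chernoff information between $\mathcal N(0,1)$ and $\mathcal N(0,\rho)$. Hence $p(\epsilon,\delta)$ is, to first order as $\delta\to0$, the number of Gaussian projections needed to estimate a norm within a factor $1\pm\epsilon$. For small $\epsilon$ it is close to $\epsilon^{-2}\log(1/\delta)$.

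We make three contributions. The first shows that the benchmark of \citet{ZS}, with this value of $p$, is the true limit for all encoders.

\begin{theorem}[Main result]\label{thm:intro}
Fix $\epsilon\in(0,1)$. As $\delta\to0$, $\theta\to0$ and $n/\log(1/\delta)\to\infty$, at arbitrary relative rates, the least $m$ for which \eqref{goal} can hold is
\[
m=(1+o(1))\,p(\epsilon,\delta)\,\log_2(1/\theta).
\]
The lower bound remains valid if the decoder receives $y$ in place of $f(y)$, and if \eqref{goal} is only required for unit vectors with $\ell_\infty$ norm $O(n^{-1/2})$.
\end{theorem}

The upper bound is the standard construction, and the new part is the lower bound. It places no restriction on the structure or running time of the encoder. It also holds for every approximation factor $c>1$, however large. We do not treat constant $\delta$, and our $o(1)$ term is not uniform in $\epsilon$.

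Second, the lower bound has little to do with Euclidean space. Run a symmetric Markov chain from a uniformly random state $X_0$, keep $m$ bits about $X_0$, and try to estimate $t$ from these bits and $X_t$. Theorem~\ref{thm:clock} gives the least possible number of bits per doubling of $t$, over all such chains. Since Hamming distance grows linearly along a random walk, we obtain the exact rates for Hamming and $\ell_q$ distances too (Theorem~\ref{thm:main}). Gaussian projections are optimal in each case, after a nonlinear change of coordinates when necessary.

Third, we show in Section~\ref{space} that the Gaussian version of the sketch of \citet{AMS} uses asymptotically optimal space, leading constant included, among all streaming algorithms for the second moment.

The idea of the proof is as follows. As the chain runs, the conditional entropy of $X_t$ given the code increases, by at most $m$ bits in total. We show that the chain can imitate a faster, slower or reversed copy of its own evolution, with a probability controlled by the entropy gained along the way (Lemma~\ref{lem:time}). If too little entropy is gained over a range of scales, the chain can reach the same states at two very different times, each with probability much larger than $\delta$. The decoder must be wrong at one of these times. To find them, we measure progress by entropy instead of time. The two travel times then become linear functions of the unknown profile, and summing against a geometric sequence reduces the problem to Brownian motion.

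\section{Preliminaries}
\subsection{Notation and definitions}
Logarithms, entropy $H$ and mutual information $I$ use the natural base unless a base is shown. We write $L=\log(1/\delta)$, and $B_q^n$ is the unit ball of $\ell_q^n$. The function $\Gamma$ is continuous and positive on $(1,\infty)$. Since $(\rho-1)x_\rho=\log\rho$, we have
\begin{equation}\label{roots}
x_\rho<1<\rho x_\rho,\qquad \psi(x_\rho)=\psi(\rho x_\rho)=\Gamma(\rho).
\end{equation}

\begin{definition}[Binary embedding]\label{def:embedding}
An $(\epsilon,\theta,\delta)$-embedding of a metric space $(\mathcal X,d)$ with $m$ bits is a random pair $(f,D)$, with $f:\mathcal X\to\{\pm1\}^m$, such that for all $x,y\in\mathcal X$,
\[
\Pp\bigl(|D(f(x),f(y))-d(x,y)|\le\theta+\epsilon\,d(x,y)\bigr)\ge1-\delta .
\]
An \emph{asymmetric} embedding is defined in the same way with $D(f(x),y)$.
\end{definition}
Every embedding gives an asymmetric one of the same length. All our lower bounds are proved for asymmetric embeddings.

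\subsection{Quantized Johnson-Lindenstrauss transforms}
The following standard estimate is proved in Appendix~\ref{app:JL}.

\begin{lemma}[Quantized JL lemma]\label{lem:JL}
Let $p=\lceil2\log(4/\delta)/\Gamma(c^2)\rceil$. For every $n$ and $\theta>0$, the ball $B_2^n$ has an $(\epsilon,\theta,\delta)$-embedding with $\lceil p\log_2(1+8/\theta)\rceil$ bits whose decoder returns $0$ on equal codes.
\end{lemma}

\section{Time changes of Markov chains}\label{chains}
Let $\Omega$ be a finite set with rates $\lambda_{xy}=\lambda_{yx}\ge0$ whose positive entries form a connected graph. Put
\[
(\cL\phi)(x)=\sum_y\lambda_{xy}(\phi(y)-\phi(x)),\qquad P_t=e^{t\cL}.
\]
For $t>0$, the matrix $P_t$ is symmetric and stochastic, with positive entries. A \emph{symmetric chain} is a Markov process $(X_t)_{t\ge0}$ with such transition matrices and with $X_0$ uniform on $\Omega$.

\begin{definition}[Cost]
For probability vectors $\mu,\nu$ on $\Omega$, let
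\[
\cC_t(\mu,\nu)=\sup_{\phi:\Omega\to(0,\infty)}\Bigl(\sum_x\nu(x)\log\phi(x)-\sum_x\mu(x)\log P_t\phi(x)\Bigr).
\]
\end{definition}
This is the dual form of the entropic cost in Schr\"odinger's problem \citep{Leonard}. We need only two properties:
\begin{align}
\cC_{t+t'}(\mu,\nu')&\le\cC_t(\mu,\nu)+\cC_{t'}(\nu,\nu'),\label{triangle}\\
(\mu P_t)(\operatorname{supp}\nu)&\ge\exp(-\cC_t(\mu,\nu)).\label{reach}
\end{align}
For \eqref{triangle}, add and subtract $\sum\nu\log P_{t'}\phi$. For \eqref{reach}, take $\phi=\mathbf 1_{\operatorname{supp}\nu}+\zeta$, apply Jensen's inequality to the second sum, and let $\zeta\downarrow0$.

Next we describe how the law of a chain evolves when it is conditioned on observations at finitely many times.

\begin{definition}[Flow]\label{def:flow}
A flow is a continuous path of probability vectors $(\pi_\tau)_{0\le\tau\le T}$, together with a finite partition of $[0,T]$ and, on each interval $[\sigma,\sigma']$ of the partition, a pointwise factorization
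\[
\pi_\tau=a_\tau b_\tau,\qquad a_\tau=P_{\tau-\sigma}a_\sigma,\qquad b_\tau=P_{\sigma'-\tau}b_{\sigma'},\qquad a_\sigma,b_{\sigma'}\ge0 .
\]
Its \emph{action} $A(\tau)$ is the continuous function with $A(0)=0$ that has the same increments as $\sum\pi_\tau\log b_\tau$ on each interval. Its \emph{level} is $e(\tau)=H(\pi_\tau)+A(\tau)$.
\end{definition}
Without conditioning we may take $b=1$. The action then vanishes and the level is the entropy.

\begin{lemma}[Time change lemma]\label{lem:time}
The action and the level of a flow are nondecreasing. For $\kappa,\eta>0$ there is a number $K=K(\kappa,\eta)$, continuous in $\kappa$ and independent of the chain and the flow, such that for all $s\le s'$,
\begin{align}
\cC_{s'-s}(\pi_s,\pi_{s'})&\le\Delta A,\label{natural}\\
\cC_{\kappa(s'-s)}(\pi_s,\pi_{s'})&\le\Bigl(\frac{(\kappa-1)^2}{4\kappa}+\eta\Bigr)\Delta e+K\Delta A,\label{forward}\\
\cC_{\kappa(s'-s)}(\pi_{s'},\pi_s)&\le\Bigl(\frac{(\kappa+1)^2}{4\kappa}+\eta\Bigr)\Delta e+K\Delta A,\label{backward}
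\end{align}
where $\Delta A=A(s')-A(s)$ and $\Delta e=e(s')-e(s)$.
\end{lemma}
We call $\kappa$ the \emph{slowness} of the move. The proof is in Appendix~\ref{app:time}. For diffusions, changing the speed of a flow is a familiar use of the dynamic formulation of the entropic cost; see \citet{CT} and the references there. The hyperbolic functions in our proof are those in the large deviation theory of reversible jump processes \citep{MPR}. The point of the lemma is that the coefficients for Brownian motion are valid for every symmetric chain.

\section{Main Results}\label{main}
The following theorem, proved in Appendix~\ref{app:clock}, is the source of all our lower bounds.

\begin{theorem}[Estimating elapsed time]\label{thm:clock}
For every $\rho>1$ and $\alpha>0$ there is $\delta_0>0$ with the following property. Let $(X_t)$ be any symmetric chain. Let $f:\Omega\to\{\pm1\}^m$ and $D:\{\pm1\}^m\times\Omega\to\R$ depend on a random seed $\omega$ that is independent of the chain, and put $U=f(X_0)$. Suppose that $0<\delta\le\delta_0$, that $0<t_0\le\delta_0t_1$, and that
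\begin{equation}\label{clock}
\Pp\bigl(t\le D(U,X_t)\le\rho t\bigr)\ge1-\delta\qquad\text{for every }t\in[t_0,t_1].
\end{equation}
Then
\[
m\log2\ \ge\ I(U;X_{t_0}\mid\omega)-I(U;X_{t_1}\mid\omega)\ \ge\ (1-\alpha)\,\frac{\log(1/\delta)\,\log(t_1/t_0)}{\Gamma(\rho)} .
\]
\end{theorem}

The middle expression is at most $H(U\mid\omega)$, so entropy coding cannot improve the rate. It is also additive over adjacent time ranges. A code that gives different accuracies on different ranges must therefore pay for each range separately.

Our next theorem contains Theorem~\ref{thm:intro} and is proved in Appendix~\ref{app:main}. Its upper bounds show that $\Gamma(\rho)$ in Theorem~\ref{thm:clock} cannot be replaced by a smaller continuous function.

\begin{theorem}[Main result]\label{thm:main}
Fix $\epsilon\in(0,1)$ and let $\delta\to0$. Let $m^*$ be the least number of bits of an $(\epsilon,\theta,\delta)$-embedding of $\mathcal X$. The following hold whether or not asymmetric embeddings are allowed.
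\begin{itemize}
\item[(i)] Let $\mathcal X$ be $B_2^n$, or its subset of unit vectors with $\|x\|_\infty\le\lfloor n/2\rfloor^{-1/2}$. If $\theta\to0$ and $n/L\to\infty$, then
\[
m^*=(1+o(1))\,\frac{2L\log_2(1/\theta)}{\Gamma(c^2)}.
\]
\item[(ii)] Let $\mathcal X=B_q^n$ with the $\ell_q$ distance, where $1\le q<2$ is fixed. If $\theta\to0$ and $n\ge\theta^{-q}L$, then
\[
m^*=(1+o(1))\,\frac{qL\log_2(1/\theta)}{\Gamma(c^q)}.
\]
\item[(iii)] Let $\mathcal X=\{0,1\}^n$ with the Hamming distance, and let $\theta=0$. If $\log L=o(\log n)$, then
\[
m^*=(1+o(1))\,\frac{L\log_2n}{\Gamma(c)}.
\]
\end{itemize}
\end{theorem}

\section{Space Complexity}\label{space}
\textbf{Streaming algorithms.} A turnstile stream starts at $x=0\in\mathbb Z^n$, and each update adds $1$ or $-1$ to one coordinate. An algorithm reads the stream once. At the end it must output $\|x\|_2^2$ within a factor $1\pm\epsilon$, with probability at least $1-\delta$. It has free access to a read-only random string, and its space is the number of bits needed to describe its state.

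\begin{corollary}\label{cor:stream}
Fix $\epsilon\in(0,1)$. If $\delta\to0$, $n/L\to\infty$ and $\log L=o(\log N)$, then the optimal space for streams with at most $N$ updates is
\[
(1+o(1))\,\frac{2L\log_2N}{\Gamma(c)}.
\]
It is attained by a linear sketch with rounded Gaussian coefficients.
\end{corollary}
The proof is in Appendix~\ref{app:stream}. The order of magnitude is due to \citet{AMS}, \citet{KNW} and \citet{JW}.

\medskip\noindent\textbf{Comparison with stable projections.} The usual sketch for $\ell_1$ uses Cauchy projections \citep{Indyk}. For small $\epsilon$, the Chernoff information between Cauchy laws of scales $1\pm\epsilon$ is asymptotic to $\epsilon^2/4$. So about $4\epsilon^{-2}L$ projections are needed, whatever the estimator. Storing $\log_2(1/\theta)$ bits of each costs twice the optimum in Theorem~\ref{thm:main}(ii), because $\Gamma(c)\sim\epsilon^2/2$. Thus a nonlinear encoder does improve on the standard exponent for $\ell_1$, while for $\ell_2$ none can.

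\appendix
\section{Proof of Lemma~\ref{lem:JL}}\label{app:JL}
Put $\rho=c^2$, and let $G\in\R^{p\times n}$ have independent centered Gaussian entries of variance $(1-\epsilon)^2/(px_\rho)$. By Chernoff's bound and \eqref{roots}, each of the events $\chi_p^2/p<x_\rho$ and $\chi_p^2/p>\rho x_\rho$ has probability at most $e^{-p\Gamma(\rho)/2}\le\delta/4$. Hence, for $x,y\in B_2^n$, with probability at least $1-\delta$,
\[
(1-\epsilon)\|x-y\|_2\le\|G(x-y)\|_2\le(1+\epsilon)\|x-y\|_2,\qquad\|Gx\|_2\le2,\qquad\|Gy\|_2\le2 .
\]
The ball $2B_2^p$ has a $\theta/2$-net with at most $(1+8/\theta)^p$ points. Let $f(x)$ be the index of a net point nearest to $Gx$, and let $D$ return the distance between the two net points. The triangle inequality gives \eqref{goal}. \qed

\section{Proof of Lemma~\ref{lem:time}}\label{app:time}
We begin with a scalar inequality.

\begin{lemma}\label{lem:scalar}
Let $\kappa>0$, $W\ge0$ and $K\ge\max\{\kappa,1/\kappa\}$ satisfy
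\begin{equation}\label{WK}
K\Bigl(W-\frac{(\kappa-1)^2}{4\kappa}\Bigr)\ge W(1+W).
\end{equation}
Then for all real $u,v,w$,
\[
(w+v)\sinh u-\kappa(\cosh w-\cosh v)\le-2Wv\sinh u+K\bigl[(u+v)\sinh u+\cosh v-\cosh u\bigr].
\]
\end{lemma}
\begin{proof}
Put $S=(\sinh u)/u$, with $S=1$ if $u=0$. The function $y\mapsto\cosh\sqrt y$ is convex on $[0,\infty)$, since its power series has positive coefficients. Therefore
\begin{equation}\label{cosh}
\cosh y-\cosh u\ge S(y^2-u^2)/2\qquad\text{for all }y\in\R .
\end{equation}
The right side of the claim minus its left side equals
\[
\kappa(\cosh w-\cosh u)+(K-\kappa)(\cosh v-\cosh u)+Su\bigl[Ku+(K-2W-1)v-w\bigr].
\]
Apply \eqref{cosh} to the first two terms, and then use $\kappa w^2-2uw\ge-u^2/\kappa$. This gives the lower bound
\[
\frac S2\Bigl[(K-1/\kappa)u^2+(K-\kappa)v^2+2(K-2W-1)uv\Bigr].
\]
The quadratic form has nonnegative diagonal entries. Its determinant is
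\[
(K-1/\kappa)(K-\kappa)-(K-2W-1)^2=4K\Bigl(W-\frac{(\kappa-1)^2}{4\kappa}\Bigr)-4W(1+W),
\]
which is nonnegative by \eqref{WK}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
All functions of $\tau$ that we integrate are continuous, so it suffices to compare their derivatives away from the partition points. There $a=a_\tau$ and $b=b_\tau$ are positive and smooth, and
\[
\partial_\tau\pi(x)=\sum_y\lambda_{xy}\bigl(a(y)b(x)-a(x)b(y)\bigr).
\]
Orient each edge $\{x,y\}$ once, from $x$ to $y$, and associate with it the numbers
\[
\mu=2\lambda_{xy}\sqrt{\pi(x)\pi(y)},\qquad u=\frac12\log\frac{a(x)b(y)}{a(y)b(x)},\qquad v=\frac12\log\frac{\pi(y)}{\pi(x)} .
\]
For a positive function $\phi$, put $g=\log(\phi(y)/\phi(x))$. Grouping terms by edges gives
\begin{equation}\label{edges}
\sum_x(\partial_\tau\pi)\log\phi=\sum_{\rm edges}\mu\,g\sinh u,\qquad
\sum_x\pi\,\frac{\cL\phi}{\phi}=\sum_{\rm edges}\mu\bigl(\cosh(g-v)-\cosh v\bigr).
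\end{equation}
We have $g=2v$ for $\phi=\pi$, and $g=u+v$ for $\phi=b$. Writing $H=H(\pi_\tau)$ and using $\partial_\tau b=-\cL b$, we get
\[
H'=-2\sum_{\rm edges}\mu\,v\sinh u,\qquad
A'=\sum_{\rm edges}\mu\bigl[(u+v)\sinh u+\cosh v-\cosh u\bigr].
\]
Convexity of $\cosh$ gives $\cosh v-\cosh u\ge(\pm v-u)\sinh u$. Hence $A'\ge0$ and $e'=H'+A'\ge0$.

Now let $\kappa,W,K$ be as in Lemma~\ref{lem:scalar}, and fix $\phi>0$. Put $\phi_\tau=P_{\kappa(s'-\tau)}\phi$. By \eqref{edges} and Lemma~\ref{lem:scalar} with $w=g-v$,
\[
\frac d{d\tau}\sum_x\pi_\tau\log\phi_\tau=\sum_{\rm edges}\mu\bigl[g\sinh u-\kappa(\cosh(g-v)-\cosh v)\bigr]\le WH'+KA' .
\]
Integrate over $[s,s']$, use $H'\le e'$, and take the supremum over $\phi$. This yields
\[
\cC_{\kappa(s'-s)}(\pi_s,\pi_{s'})\le W\Delta e+K\Delta A .
\]
For the reverse direction, put $\phi_\tau=P_{\kappa(\tau-s)}\phi$ and $w=v-g$. Then $-g=(w+v)-2v$, so
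\[
-\frac d{d\tau}\sum_x\pi_\tau\log\phi_\tau=\sum_{\rm edges}\mu\bigl[-g\sinh u-\kappa(\cosh w-\cosh v)\bigr]\le(1+W)H'+KA' .
\]
Integrating gives $\cC_{\kappa(s'-s)}(\pi_{s'},\pi_s)\le(1+W)\Delta e+K\Delta A$.

The choice $\kappa=K=1$, $W=0$ proves \eqref{natural}. The choice $W=(\kappa-1)^2/(4\kappa)+\eta$ and $K=\max\{\kappa,1/\kappa,W(1+W)/\eta\}$ proves \eqref{forward} and \eqref{backward}.
\end{proof}

\section{Proof of Theorem~\ref{thm:clock}}\label{app:clock}
We first describe the sequences of moves to which Lemma~\ref{lem:time} will be applied.

\begin{definition}[Itinerary]
An itinerary of depth $J$ consists of integers $j_0=-J,j_1,\dots,j_\ell=0$ in $[-J,J]$, with $j_k-j_{k-1}=\pm1$, and positive numbers $\kappa_1,\dots,\kappa_\ell$. Its \emph{price}, and its \emph{duration} on a nondecreasing sequence $(\tau_j)_{|j|\le J}$, are
\[
Q=\sum_{k=1}^\ell\frac{(\kappa_k-(j_k-j_{k-1}))^2}{4\kappa_k},\qquad
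T=\tau_{-J}+\sum_{k=1}^\ell\kappa_k\,|\tau_{j_k}-\tau_{j_{k-1}}| .
\]
\end{definition}
Since the sequence is monotone, $T$ is a fixed linear form in $(\tau_j)$. The next lemma discretizes the most likely paths of the squared norm of a high-dimensional Brownian motion with a prescribed endpoint.

\begin{lemma}\label{lem:itinerary}
Let $\rho>1$ and $\gamma>\Gamma(\rho)$. There exist $z>1$, $\rho_1>\rho$, and two itineraries of a common depth $J$, with prices $Q_\pm<\gamma/\log z$, whose durations on the sequence $\tau_j=z^j$ satisfy $T_+>\rho_1T_-$.
\end{lemma}
\begin{proof}
Choose $\rho_2>\rho_1>\rho$ with $\Gamma(\rho_2)<\gamma$. Let $t$ be either $1/x_{\rho_2}$ or $1/(\rho_2x_{\rho_2})$. These two numbers have ratio $\rho_2$, and both satisfy $\psi(1/t)=\Gamma(\rho_2)$ by \eqref{roots}. Put $\beta=(t-1)/t^2$ and $g(u)=u-\beta u^2$. Then $g>0$ on $(0,t]$, $g(t)=1$, and
\begin{equation}\label{bessel}
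\int_0^t\frac{(1-g'(u))^2}{4g(u)}\,du=\int_0^t\frac{\beta^2u}{1-\beta u}\,du=-\beta t-\log(1-\beta t)=\psi(1/t).
\end{equation}
If $t\le2$, then $g$ is increasing on $[0,t]$. If $t>2$, it rises above $1$ and then decreases to $1$. Choose $z>1$ so close to $1$ that $z^2\Gamma(\rho_2)<\gamma$ and, in the case $t>2$, that $z<\max g$.

Let $u_0$ be the first time at which $g=z^{-J}$. Let $u_1<\dots<u_\ell$ be the successive later times at which $g$ reaches a power of $z$ different from the last one visited, and write $g(u_k)=z^{j_k}$. Then $u_\ell=t$ and $j_\ell=0$. With $\Delta u=u_k-u_{k-1}$ and $\Delta g=g(u_k)-g(u_{k-1})$, put $\kappa_k=\Delta u/|\Delta g|$.

On $[u_{k-1},u_k]$ we have $g\le z^{j_{k-1}+1}$, while $|\Delta g|\ge z^{j_{k-1}-1}(z-1)$. By the Cauchy-Schwarz inequality, the $k$-th term of the price is
\[
\frac{(\Delta u-\Delta g)^2}{4\,\Delta u\,|\Delta g|}\le\frac1{|\Delta g|}\int_{u_{k-1}}^{u_k}\frac{(1-g')^2}4\,du\le\frac{z^2}{z-1}\int_{u_{k-1}}^{u_k}\frac{(1-g')^2}{4g}\,du .
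\]
By \eqref{bessel}, the price is at most $z^2\Gamma(\rho_2)/(z-1)<\gamma/\log z$. The duration on $(z^j)$ is $z^{-J}+t-u_0$, which tends to $t$ as $J\to\infty$. So the ratio of the two durations exceeds $\rho_1$ for large $J$.
\end{proof}

By linearity, the same itineraries also work somewhere along many sequences that are far from geometric.

\begin{lemma}\label{lem:average}
For the itineraries of Lemma~\ref{lem:itinerary} there is a constant $C_0$ such that the following holds for every $M\ge2J$. Let $0<\tau_0\le\dots\le\tau_M$ satisfy $\tau_i\le\tau_0z^i$ for all $i$, with equality for more than $C_0$ indices. Then $T_+>\rho_1T_-$ on $(\tau_{i+j})_{|j|\le J}$ for some $i\in[J,M-J]$.
\end{lemma}
\begin{proof}
Write $T_+-\rho_1T_-=\sum_{|j|\le J}\nu_j\tau_j$. Then $B=\sum_j\nu_jz^j>0$, and we set $C_0=2JB^{-1}\sum_j|\nu_j|z^j$. Put $y_i=\tau_i/(\tau_0z^i)\in(0,1]$ and $Y=\sum_{i=0}^My_i$, so that $Y>C_0$. For each $j$, the sum $\sum_{i=J}^{M-J}y_{i+j}$ differs from $Y$ by at most $2J$. Hence
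\[
\sum_{i=J}^{M-J}\frac1{\tau_0z^i}\sum_j\nu_j\tau_{i+j}=\sum_j\nu_jz^j\sum_{i=J}^{M-J}y_{i+j}\ge B(Y-C_0)>0,
\]
and some term of the outer sum on the left is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clock}]
Write $I(\tau)=I(U;X_\tau\mid\omega)=\log|\Omega|-H(X_\tau\mid\omega,U)$. This function takes values in $[0,m\log2]$, which proves the first inequality. It is nonincreasing by data processing. We bound its decrease on time windows of a fixed ratio.

\medskip\noindent\textbf{Step 1: Constants.}
Fix $\gamma>\Gamma(\rho)$ and take $z,\rho_1,J,C_0$ and the two itineraries from the preceding lemmas. Let $\ell_\pm$ be their numbers of steps, and let $\Sigma$ be the sum of all the $\kappa_k$ in both. Put $h=(\log z)/\gamma$, so that $hQ_\pm<1$. Choose, in this order, any sufficiently small $\eta>0$, any integer $M>\max\{2J,C_0\}$, and $\xi\in(0,1)$, such that
\begin{equation}\label{constants}
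h(Q_\pm+\eta\ell_\pm)\le1-3\eta,\qquad(1+\xi)\rho\le\rho_1,\qquad2\xi Mh\le\eta .
\end{equation}
Put $R=2z^M$ and $R'=2R(1+\Sigma)$. Below, $O(1)$ denotes a bound that depends only on these constants. We claim that for all sufficiently small $\delta$,
\begin{equation}\label{window}
I(s)-I(Rs)\ge(1-\eta)(M-C_0)hL-O(1)\qquad\text{whenever }[s,R's]\subseteq[t_0,t_1].
\end{equation}

\noindent\textbf{Step 2: Conditioning on the decoder's answers.}
Let $\cG$ be the set of multiples of $\xi s$ in $[s,R's]$, so that $|\cG|\le R'/\xi$. For $\sigma\in\cG$ define
\[
V_\sigma=\{t\in\cG:\ t\le D(U,X_\sigma)\le\rho t\}.
\]
This is the set of times compatible with the answer given at time $\sigma$. The vector $V=(V_\sigma)_{\sigma\in\cG}$ takes at most $2^{|\cG|^2}$ values.

Let $\pi_\tau$, for $0\le\tau\le\max\cG$, be the conditional law of $X_\tau$ given $(\omega,U,V)$. This is a flow. To see it, fix $\omega$ and values of $U$ and $V$ of positive probability $Z$. Let $\sigma<\sigma'$ be consecutive points of $\{0\}\cup\cG$, and let $\tau\in[\sigma,\sigma']$. Define $Za_\tau(x)$ as the probability that $X_\tau=x$ and that $U$ and the entries of $V$ up to time $\sigma$ have the prescribed values. Define $b_\tau(x)$ as the probability, starting from $X_\tau=x$ and using the prescribed $U$ in the decoder, that the remaining entries of $V$ have the prescribed values. The Markov property and the symmetry of $P_t$ give the identities in Definition~\ref{def:flow}.

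Since $b\le1$, the action on this interval is at most $-\sum\pi_\sigma\log b_\sigma$. The expectation of this quantity over $(\omega,U,V)$ is the conditional entropy of the remaining entries of $V$, given $\omega$, $U$, the earlier entries and $X_\sigma$. It is at most $|\cG|^2$. So the total action $A_*$ of the flow satisfies $\E A_*\le|\cG|^3$.

For $t\in\cG$, let $F_t=\{y:\ D(U,y)\notin[t,\rho t]\}$. This set depends only on $(\omega,U)$, and averaging $\pi_0$ over $V$ gives the law of $X_0$ given $(\omega,U)$. Hence $\E(\pi_0P_t)(F_t)\le\delta$ by \eqref{clock}. By Markov's inequality, with probability at least $1-\eta$ over $(\omega,U,V)$,
\begin{equation}\label{good}
A_*\le\frac{2|\cG|^3}\eta\qquad\text{and}\qquad\sum_{t\in\cG}(\pi_0P_t)(F_t)\le\frac{2|\cG|}\eta\,\delta .
\end{equation}

\noindent\textbf{Step 3: A flow satisfying \eqref{good} must gain level.}
We show that for such a flow, and for small $\delta$,
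\begin{equation}\label{gain}
e(Rs)-e(s)\ge(M-C_0)hL .
\end{equation}
Suppose not. Put $\tau_0=2s$. For $1\le i\le M$, let $\tau_i$ be the largest $\tau\in[\tau_{i-1},\tau_0z^i]$ with $e(\tau)\le e(\tau_{i-1})+hL$. All these times lie in $[2s,Rs]$. If $\tau_i<\tau_0z^i$, then $e(\tau_i)-e(\tau_{i-1})=hL$ by continuity. Since \eqref{gain} fails, this happens for fewer than $M-C_0$ indices. Lemma~\ref{lem:average} therefore gives an index $i$ for which the durations on $(\tau_{i+j})_{|j|\le J}$ satisfy $T_+>\rho_1T_-$. Note that $2s\le T_\pm\le(1+\Sigma)Rs$.

Let $\sigma$ be the least point of $\cG$ with $\sigma\ge\tau_i$. For each of the two itineraries, travel along the flow from $\pi_0$ to $\pi_\sigma$ as follows.
\begin{enumerate}
\item Go from $0$ to $s$ with slowness $1$.
\item Go from $s$ to $2s$ with a slowness $\kappa_0\in[1,1+\xi]$.
\item Go from $2s$ to $\tau_{i-J}$ with slowness $1$.
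\item For $k=1,\dots,\ell_\pm$, go from $\tau_{i+j_{k-1}}$ to $\tau_{i+j_k}$ with slowness $\kappa_k$.
\item Go from $\tau_i$ to $\sigma$ with slowness $1$.
\end{enumerate}
The total time is $t_\pm=T_\pm+(\sigma-\tau_i)+(\kappa_0-1)s$. We choose $\kappa_0$, separately for the two routes, so that $t_\pm$ is a multiple of $\xi s$. Then
\[
T_\pm\le t_\pm\le T_\pm+2\xi s\le(1+\xi)T_\pm .
\]
It follows that $t_\pm\in\cG$ and, by \eqref{constants}, that $t_+>\rho t_-$.

Now apply Lemma~\ref{lem:time} to each move. The moves of slowness $1$ in items 1, 3 and 5 cost $O(1)$, by \eqref{natural} and \eqref{good}. For item 2, use \eqref{forward} with $\xi$ in place of $\eta$. Since $e(2s)-e(s)\le MhL$, this move costs at most $2\xi MhL+O(1)$. Each move in item 4 spans a level difference of at most $hL$, so together they cost at most $(Q_\pm+\eta\ell_\pm)hL+O(1)$. By \eqref{triangle} and \eqref{constants},
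\[
\cC_{t_\pm}(\pi_0,\pi_\sigma)\le(1-2\eta)L+O(1).
\]
Because $t_+>\rho t_-$, the set $V_\sigma$ omits some $t\in\{t_-,t_+\}$. We have conditioned on $V_\sigma$, so every point in the support of $\pi_\sigma$ belongs to $F_t$. By \eqref{reach},
\[
(\pi_0P_t)(F_t)\ge e^{-O(1)}\,\delta^{1-2\eta}.
\]
This contradicts \eqref{good} for small $\delta$, and \eqref{gain} follows.

\medskip\noindent\textbf{Step 4: Summing over windows.}
The level is nondecreasing for every flow, including those that violate \eqref{good}. Therefore
\begin{align*}
(1-\eta)(M-C_0)hL&\le\E[e(Rs)-e(s)]\\
&\le H(X_{Rs}\mid\omega,U,V)-H(X_s\mid\omega,U,V)+\E A_*\\
&\le H(X_{Rs}\mid\omega,U)-H(X_s\mid\omega,U)+H(V)+\E A_*\\
&=I(s)-I(Rs)+O(1).
\end{align*}
This proves \eqref{window}. Sum it over $s=t_0,Rt_0,R^2t_0,\dots$, as long as $R's\le t_1$. There are at least $(\log(t_1/t_0)-\log R')/\log R$ terms. Hence, as $\delta\to0$ and $t_1/t_0\to\infty$,
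\[
\frac{I(t_0)-I(t_1)}{L\log(t_1/t_0)}\ge\frac{1-\eta}\gamma\cdot\frac{(M-C_0)\log z}{M\log z+\log2}-o(1),
\]
uniformly over chains, encoders and decoders. The theorem follows by taking $\gamma$ close to $\Gamma(\rho)$, then $\eta$ small and $M$ large.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Throughout, $\eta>0$ is a small constant that we send to zero at the end, using the continuity of $\Gamma$.

\medskip\noindent\textbf{Lower bound in (i).}
Let $k=\lfloor n/2\rfloor$ and let $\Omega=(\frac{2\pi}K\mathbb Z/2\pi\mathbb Z)^k$ for a large integer $K$. Let each coordinate move by $\pm2\pi/K$, at rate $K^2/(8\pi^2)$ in each direction. This is a symmetric chain. Define
\[
\Phi(x)=k^{-1/2}(\cos x_1,\sin x_1,\dots,\cos x_k,\sin x_k),
\]
with a zero appended if $n$ is odd. Each $\Phi(x)$ is a unit vector with $\|\Phi(x)\|_\infty\le k^{-1/2}$. Put $d_t=\|\Phi(X_t)-\Phi(X_0)\|_2$, $t_0=(\theta/\eta)^2$ and $t_1=\eta$.

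Suppose that $K\to\infty$ and $t_K\to t\in[t_0,t_1]$, with all other parameters fixed. By the central limit theorem, $d_{t_K}^2/t_K$ converges in law to
\[
\frac1k\sum_{j=1}^k\frac{2-2\cos(\sqrt t\,g_j)}t ,
\]
where the $g_j$ are independent standard Gaussians. The $j$-th summand lies in $[0,g_j^2]$ and has mean $2(1-e^{-t/2})/t\in[1-\eta/4,1]$. By Bernstein's inequality for subexponential variables, the average differs from $1$ by at least $\eta$ with probability at most $2e^{-c_0\eta^2k}$, for an absolute constant $c_0>0$. This is at most $\delta/2$ once $n/L$ is large. By compactness of $[t_0,t_1]$, we can fix $K$ so that
\[
\Pp(|d_t^2/t-1|\ge\eta)\le\delta\qquad\text{for all }t\in[t_0,t_1].
\]

Apply an asymmetric $(\epsilon,\theta,\delta)$-embedding to $\Phi(X_0)$ and $\Phi(X_t)$. Since $\theta\le\eta\sqrt t$, its output lies between
\[
\bigl((1-\epsilon)\sqrt{1-\eta}-\eta\bigr)\sqrt t\qquad\text{and}\qquad\bigl((1+\epsilon)\sqrt{1+\eta}+\eta\bigr)\sqrt t
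\]
with probability at least $1-2\delta$. So a constant multiple of the squared output satisfies \eqref{clock}, with $2\delta$ in place of $\delta$ and a ratio $\rho_\eta$ that tends to $c^2$ as $\eta\to0$. We have $\log(t_1/t_0)=(2+o(1))\log(1/\theta)$, and Theorem~\ref{thm:clock} gives
\[
m\ge(2-o(1))\,L\log_2(1/\theta)/\Gamma(\rho_\eta).
\]

\noindent\textbf{Lower bounds in (ii) and (iii).}
Let $\Omega=\{0,1\}^n$, with each coordinate flipping at rate $1/n$. The Hamming distance between $X_0$ and $X_t$ is binomial with mean $\frac n2(1-e^{-2t/n})\in[t-t^2/n,t]$. By Chernoff's bound there is $K_\eta$ such that, for $K_\eta L\le t\le\eta n$, this distance is within $2\eta t$ of $t$ with probability at least $1-\delta$. We may assume that $K_\eta\ge\eta^{-2}$.

For (iii), take $t_0=K_\eta L$ and $t_1=\eta n$. A constant multiple of the output satisfies \eqref{clock} with failure probability $2\delta$ and a ratio $\rho_\eta\to c$. Moreover, $\log(t_1/t_0)=(1+o(1))\log n$.

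For (ii), map $x\in\Omega$ to $n^{-1/q}x\in B_q^n$. The $q$-th power of the $\ell_q$ distance is then the Hamming distance divided by $n$. Take $t_0=K_\eta n\theta^q\ge K_\eta L$ and $t_1=\eta n$, so that $\theta\le\eta(t/n)^{1/q}$ for $t\ge t_0$. A constant multiple of the $q$-th power of the absolute output satisfies \eqref{clock} with failure probability $2\delta$ and a ratio $\rho_\eta\to c^q$. Here $\log(t_1/t_0)=(q+o(1))\log(1/\theta)$.

In both cases Theorem~\ref{thm:clock} gives the stated lower bound.

\medskip\noindent\textbf{Upper bounds.}
Part (i) is Lemma~\ref{lem:JL}. For the other parts, consider a subset of a Euclidean unit ball whose distinct points are at distance at least $\vartheta$, and fix $\rho>1$. Apply Lemma~\ref{lem:JL} with additive error $\eta\vartheta$ and with the relative error $\epsilon'$ defined by
\[
\Bigl(\frac{1+\epsilon'+\eta}{1-\epsilon'-\eta}\Bigr)^2=\rho .
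\]
After squaring and rescaling, the output lies between the squared distance and $\rho$ times the squared distance, with probability at least $1-\delta$. This includes the case of equal points. Since $\eta$ is arbitrary, as $\delta,\vartheta\to0$ it suffices to use
\begin{equation}\label{separated}
(2+o(1))\,L\log_2(1/\vartheta)/\Gamma(\rho)
\end{equation}
bits. For (iii), apply this to $n^{-1/2}\{0,1\}^n$ with $\vartheta=n^{-1/2}$ and $\rho=c$, and multiply the estimate by $(1-\epsilon)n$.

For (ii) we pass to squared Euclidean distances, as \citet{FKSV} did for $q=1$. First round each point to the nearest element of a maximal $\theta/8$-separated subset of $B_q^n$ containing $0$. By a theorem of \citet{Sch}, every finite subset of $\ell_q$, $1\le q\le2$, with the metric $\|x-y\|_q^{q/2}$ is isometric to a subset of a Euclidean space. If $0$ is sent to $0$, the image lies in the unit ball. Use \eqref{separated} with $\vartheta=(\theta/8)^{q/2}$ and $\rho=c^q$, take the $q$-th root of the estimate, and multiply by $1-\epsilon$. This gives the distance between the rounded points within a factor $1\pm\epsilon$. Rounding adds an error of at most $(1+\epsilon)\theta/4\le\theta$. \qed

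\section{Proof of Corollary~\ref{cor:stream}}\label{app:stream}
For the lower bound, put $n_0=\min\{n,\lfloor L^2\rfloor\}$ and $R=N/(2\sqrt{n_0})$. For $x\in B_2^{n_0}$, let $\hat x\in\mathbb Z^{n_0}$ be obtained by rounding the coordinates of $Rx$ toward zero. Then $\|\hat x\|_1\le N/2$ and $\|\hat x-Rx\|_2\le\sqrt{n_0}$. Encode $x$ by the state of the streaming algorithm after inserting $\hat x$. A decoder that knows $y$ can continue the stream by deleting $\hat y$, and so obtains an estimate of $\|\hat x-\hat y\|_2^2$.

Taking a square root and rescaling gives an asymmetric $(\epsilon',\theta,\delta)$-embedding of $B_2^{n_0}$, where $\bigl(\frac{1+\epsilon'}{1-\epsilon'}\bigr)^2=c$ and $\theta=4\sqrt{n_0}/R=N^{-1+o(1)}$. Since $n_0/L\to\infty$, Theorem~\ref{thm:main}(i) gives the lower bound.

For the upper bound, fix $1<\rho<c$ and put $p=\lceil2\log(4/\delta)/\Gamma(\rho)\rceil$. Let $G\in\R^{p\times n}$ be standard Gaussian, and let $\widetilde G$ be obtained by rounding each entry to the nearest multiple of $1/L$. The rounding errors are independent, symmetric and bounded by $1/L$. Let $x$ be the final vector of the stream, so that $\|x\|_2\le N$. By the Chernoff bound of Appendix~\ref{app:JL}, Hoeffding's inequality and a union bound over the $p=O(L)$ rows, with probability at least $1-\delta$,
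\[
x_\rho\|x\|_2^2\le\frac{\|Gx\|_2^2}p\le\rho x_\rho\|x\|_2^2,\qquad
\|(\widetilde G-G)x\|_\infty=O(L^{-1/2})\,\|x\|_2 .
\]
On this event, and for large $L$, a fixed multiple of $\|\widetilde Gx\|_2^2$ is within a factor $1\pm\epsilon$ of $\|x\|_2^2$. Moreover, the entries of the integer vector $L\widetilde Gx$ are $O(L^{3/2}N)$. It therefore suffices to maintain these $p$ entries modulo an integer of that order, which takes $p(\log_2N+O(\log L))$ bits. Letting $\rho\uparrow c$ completes the proof. \qed

\end{document}
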